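# Bilevel optimal control: nonexistence results and their sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** General existence theorems in bilevel optimal control ask the follower's feasible set to depend inner semicontinuously on the leader's decision. We examine how far such hypotheses can be removed for linear state equations, convex lower level problems, and bounded controls. We first characterize the pointwise couplings of the two controls which guarantee existence, and we contrast finitely many with infinitely many state constraints. Afterwards, we study the inverse control of Poisson's equation with tracking functionals and the lower level bounds $|u|\le1$, $|y|\le 1$. Here, the leader selects a source from a closed, convex, bounded set on which the lower level is feasible. On an interval, this problem always has a solution, without any constraint qualification. On every bounded Lipschitz domain of dimension at least two, we construct an instance without solution. Its source depends affinely on two real parameters, and Slater's condition fails at only one parameter value.

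## 1 When does a bilevel optimal control problem have a solution?

The leader in a bilevel problem minimizes over the graph of the follower's solution map. This graph need not be closed, because the follower may have options at a limit parameter that were unavailable along the approximating sequence. Inner semicontinuity of the lower level feasible set excludes such jumps. In finite dimensions, it is automatic for jointly polyhedral constraints, but it can fail for curved convex ones, see [2] and, for the resulting existence theory, [13].

Building on [7], Mehlitz and Wachsmuth [11, Theorem 3.5] proved an existence theorem in Banach spaces. For infinite-dimensional leader variables, they assume weak continuity of the follower's objective and a weak version of inner semicontinuity. For finitely many parameters, they assume inner semicontinuity, which they obtain from Robinson's constraint qualification. One of their applications is the identification of a source in the box-constrained control of Poisson's equation. Later work on inverse optimal control, such as [6, 10, 15], concentrates on stationarity conditions and algorithms.

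For linear-quadratic control problems, the hypotheses of this theorem might seem dispensable, since discretization produces polyhedral constraints. Our main result shows that this depends on the space dimension. We add the state bound $|y|\le1$ to the Poisson example of [11], with control bounds $\pm1$, and assume that the follower's problem remains feasible. Then solutions exist for all data if and only if the domain is one-dimensional (Theorem 4.6). In higher dimensions, two parameters suffice for a counterexample, whatever the follower's desired state and regularization parameter. Nonexistence even occurs for an $L^\infty$-open set of observations (Theorem 4.4). For finite-dimensional families of bounded sources, there is no such example with one parameter, with a one-sided state bound, or with Slater points at all parameters (Proposition 4.7). We are not aware of an earlier nonexistence result for this problem class, nor of the one-dimensional existence result.

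Section 3 contains two complementary results. If the two controls are coupled pointwise and there are no state constraints, existence for all data is equivalent to an affinity condition on the follower's Hamiltonian (Theorem 3.2). Furthermore, infinitely many equality constraints with a unique continuation property destroy existence for suitable data, unless they determine the control (Theorem 3.4). In contrast, finitely many linear constraints on box-constrained controls are harmless. That fact is essentially due to Samet [14] and to Akemann, Shell, and Weaver [1].

Several of our tools are classical. Nonexistence through oscillation goes back to Bolza and Young, and nonunique nearest points were used for tracking problems in [3]. We apply the Borsuk–Ulam theorem to sign functions as Hobby and Rice did [8], and we prove a Runge-type approximation by the duality argument of Lax [9]. Our use of the tangents of a disc imitates the standard examples of convex functions with a boundary discontinuity, see [4] and [12, Section 10].

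## 2 Notation and preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. A measurable set $A$ has measure $|A|$ and characteristic function $\chi_A$. We set
$$U_{\rm ad}:=\{u\in L^2(\Omega)\mid |u|\le1\text{ a.e.}\}.$$
The solution operator $\mathtt S:=(-\Delta)^{-1}\colon L^2(\Omega)\to H^1_0(\Omega)$ is compact and injective, and it is self-adjoint in $L^2(\Omega)$. For $q\ge2$, it maps $L^q(\Omega)$ compactly into the continuous functions on $\overline\Omega$ with zero boundary values if $q>d/2$. If $q>d$, it also maps $L^q(\Omega)$ boundedly into $C^1(B)$ for each closed ball $B\subset\Omega$, see [5, Chapters 8 and 9].

All problems below have the form
$$F(x,z)\to\min_{x,z},\qquad x\in X_{\rm ad},\qquad z\in\Psi(x):=\operatorname*{argmin}_{z'\in\Gamma(x)}f(x,z'),\tag{BPP}$$
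with $x$ and $z$ in Banach spaces $\mathcal X$ and $\mathcal Z$. We call $\Gamma$ *inner semicontinuous* if, whenever $x_k\to x$ in $X_{\rm ad}$ and $z\in\Gamma(x)$, there are $z_k\in\Gamma(x_k)$ with $z_k\to z$. Replacing both convergences by weak ones defines *weak-weak inner semicontinuity*.

**Theorem 2.1** ([11, Theorem 3.5]). Let $F$ and $f$ be weakly sequentially lower semicontinuous, and let $\Gamma$ have nonempty values on $X_{\rm ad}\neq\varnothing$. Let $X_{\rm ad}$ and the graph of $\Gamma$ over $X_{\rm ad}$ be weakly sequentially compact. Then (BPP) has a solution in each of the following cases.

1. The function $f$ is weakly sequentially upper semicontinuous, and $\Gamma$ is weakly-weakly inner semicontinuous.
2. The space $\mathcal X$ is finite-dimensional, $f$ is upper semicontinuous, and $\Gamma$ is inner semicontinuous.

## 3 Limits of the abstract existence theory

We treat the two cases of Theorem 2.1 in turn.

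### 3.1 Pointwise coupling of the two controls

Fix a nonempty, convex, compact set $P\subset\mathbb R^n$ and a Hausdorff continuous map $K\colon P\rightrightarrows\mathbb R^m$ with nonempty, convex, compact values. Fix also a continuous function $\ell\colon P\times\mathbb R^m\to\mathbb R$ which is convex in its second argument. The follower solves
$$j(\mathtt G(x,u))+\int_\Omega\ell(x,u)\,d\omega\to\min_u,\qquad u(\omega)\in K(x(\omega))\text{ a.e.}\tag{3.1}$$
The remaining data may vary as follows.

**Assumption 3.1.** The linear operator $\mathtt G$ maps $L^2(\Omega;\mathbb R^{n+m})$ compactly into a Hilbert space, on which $j$ is convex and continuously differentiable. The set $X_{\rm ad}\subset L^2(\Omega;\mathbb R^n)$ is nonempty, closed, convex, and consists of $P$-valued functions. The leader's objective $F(x,u)$ is weakly sequentially lower semicontinuous.

We introduce the maximized Hamiltonian
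$$H(\xi,q):=\max\{q\cdot v-\ell(\xi,v)\mid v\in K(\xi)\}.$$
It is continuous, and it is convex and Lipschitz in $q$. The set $R(\xi,q)$ of maximizers equals $\partial_qH(\xi,q)$.

Given $(x,u)$, let $-q$ be the $u$-component of $\mathtt G^\star j'(\mathtt G(x,u))$. By convexity and measurable selection, a feasible $u$ solves (3.1) if and only if $u\in R(x,q)$ a.e. This is equivalent to
$$\int_\Omega\bigl(\ell(x,u)+H(x,q)-q\cdot u\bigr)\,d\omega\le0.\tag{3.2}$$

**Theorem 3.2.** The bilevel problem with lower level (3.1) has a solution for all data satisfying Assumption 3.1 if and only if $\xi\mapsto H(\xi,q)-H(\xi,0)$ is affine on $P$ for every $q\in\mathbb R^m$.

*Proof.* Suppose that the condition holds. Adding $H(\xi,0)$ to $\ell(\xi,v)$ leaves $\Psi$ unchanged, so we may assume that $H(\cdot,q)$ is affine. Interpolation at an affine basis of $P$ gives $H(\xi,q)=h_0(q)+h(q)\cdot\xi$ with Lipschitz maps $h_0$ and $h$. By the Fenchel–Moreau theorem, $\sup_q(q\cdot v-H(\xi,q))$ equals $\ell(\xi,v)$ for $v\in K(\xi)$ and $+\infty$ otherwise. Hence, the graph of $K$ is convex, and $\ell$ is convex on it.

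The feasible set of the bilevel problem is bounded, and it is nonempty by the direct method. Let feasible pairs $(x_k,u_k)$ converge weakly to $(x,u)$. By convexity, we have $x\in X_{\rm ad}$, $u\in K(x)$ a.e., and $\int\ell(x,u)\le\liminf\int\ell(x_k,u_k)$. Compactness of $\mathtt G$ yields strong convergence $q_k\to q$ of the associated adjoints. Thus, the other two integrals in (3.2) converge, and $u\in\Psi(x)$ follows. The feasible set is therefore weakly sequentially compact, and $F$ attains its minimum.

Now suppose that the condition fails. For some $\xi_t=(1-t)\xi_0+t\xi_1$ with $\xi_0,\xi_1\in P$ and $t\in(0,1)$, the Lipschitz function
$$H(\xi_t,\cdot)-(1-t)H(\xi_0,\cdot)-tH(\xi_1,\cdot)$$
is not constant. It has a nonzero gradient at some point $q_0$ where all three terms are differentiable. The three sets of maximizers are singletons there, so the compact set $N:=\{(\xi,v)\mid v\in R(\xi,q_0)\}$ is not convex. By the Bunt–Motzkin theorem, some $c\in\mathbb R^{n+m}$ has two distinct nearest points $c_0,c_1$ in $N$. Their midpoint is closer to $c$ and hence lies outside $N$.

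Choose $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on a ball $\Omega_0$. Let $\mathtt G$ apply $\mathtt S$ to each component, and let $X_{\rm ad}$ contain all $P$-valued functions. Set $j(y):=\int\Delta\zeta\;q_0\cdot y^u$, where $y^u$ collects the last $m$ components of $y$. Then $q=\zeta q_0$ for all pairs $z=(x,u)$. Thus, bilevel feasibility is a pointwise condition, and on $\Omega_0$ it reads $z\in N$.

Take any feasible pair and change its value on $\Omega_0$ to $c$ and to $(c_0+c_1)/2$. Call the results $z_{\rm o}$ and $\bar z$, respectively, and put
$$F(z):=\|\mathtt Gz-\mathtt G\bar z\|_2^2+\|z-z_{\rm o}\|_2^2 .$$
Since $\bar z$ is infeasible and $\mathtt G$ is injective, $F>|\Omega_0|\,|c-c_0|^2$ on the feasible set. Alternating between $c_0$ and $c_1$ on ever thinner stripes in $\Omega_0$ produces feasible pairs which converge weakly to $\bar z$ and approach this bound. ∎

**Example (Mixed constraints and Tikhonov terms).** Let $P=[-1,1]$, $\ell=0$, and $K(\xi)=[-1,\min\{1,1-\xi\}]$. This adds the bound $x+u\le1$ on the total source to $|u|\le 1$. Since $H(\xi,1)=\min\{1,1-\xi\}$, existence fails for some data, although $u=-1/2$ is uniformly strictly feasible.

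Next, let $P=[1,2]$ and $K(\xi)=[-\xi,\xi]$. For $\ell=0$, we have $H(\xi,q)=\xi|q|$, and solutions always exist. The term $\ell=\sigma v^2/2$ with $\sigma>0$ destroys this property, because $H(\xi,2\sigma)=2\sigma\xi-\sigma\xi^2/2$. The term $\ell=\sigma v^2/(2\xi)$ preserves it, because then $H(\xi,q)=\xi H(1,q)$. This last objective is not weakly upper semicontinuous, so Theorem 2.1 does not cover it.

### 3.2 Finitely versus infinitely many state constraints

Let $X_{\rm ad}\subset\mathbb R^n$ be compact. Let $\mathtt T$ be a compact linear operator from $L^2(\Omega)$ into a Banach space $\mathcal W$, and let $c\colon X_{\rm ad}\to\mathcal W$ be continuous. For $C\subset\mathcal W$, we consider
$$\Gamma(w):=\{u\in U_{\rm ad}\mid \mathtt Tu-c(w)\in C\}$$
and assume that these sets are nonempty. The following variant of the openness theorems in [1, 14] shows that finitely many constraints need no constraint qualification in Theorem 2.1(2).

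**Lemma 3.3.** If $\mathcal W$ is finite-dimensional and $C$ is a polyhedron, then $\Gamma$ is inner semicontinuous.

*Proof.* Let $w_k\to w$ and $v\in\Gamma(w)$. It suffices to show $\liminf\operatorname{dist}(v,\Gamma(w_k))=0$. Pick $u_k\in\Gamma(w_k)$ and pass to a subsequence with $u_k\rightharpoonup\bar u\in\Gamma(w)$.

A countable convex combination yields $\hat v\in\Gamma(w)$ for which $I:=\{|\hat v|<1\}$ has maximal measure. Taking midpoints shows that all elements of $\Gamma(w)$ agree with $\hat v$ outside $I$. Since $|\bar u|=1$ there, $u_k\to\bar u$ strongly outside $I$.

For $\theta\in(0,1)$, set $v':=\theta v+(1-\theta)\hat v$ and $v_\theta:=\bar u+\theta(v'-\bar u)$. Then $|v_\theta|<1$ exactly on $I$. As $\dim\mathcal W<\infty$, there is $\eta>0$ such that $I_\eta:=\{|v_\theta|\le1-\eta\}$ satisfies $\mathtt TL^\infty(I_\eta)=\mathtt TL^\infty(I)$. Hence, we find $\rho_k\to0$ in $L^\infty(I_\eta)$ with $\mathtt T\rho_k=\mathtt T(\chi_I(u_k-\bar u))$.

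Let $v_k$ equal $v_\theta+\rho_k$ on $I$ and $u_k$ elsewhere. Then $v_k\to v_\theta$ and $\mathtt Tv_k=\mathtt Tu_k+\theta\mathtt T(v'-\bar u)$. Every inequality of $C$ whose left-hand side increases along $\mathtt T(v'-\bar u)$ is strict at $\mathtt Tv_\theta-c(w)$. Thus, $v_k\in\Gamma(w_k)$ for large $k$. Finally, let $\theta\to1$. ∎

Under unique continuation, the conclusion is lost for infinitely many constraints.

**Theorem 3.4.** Suppose that the range of $\mathtt T^\star$ contains an infinite-dimensional subspace whose nonzero elements vanish only on null sets. Suppose also that $\mathtt Tv=0$ for some $v\in U_{\rm ad}\setminus\{0\}$. Let $\mathtt G$ be a compact injective linear operator from $L^2(\Omega)$ into a Hilbert space, and let $\sigma\ge0$. Then there are $y_{\rm d}$ and $c\in C^\infty([0,1];\mathcal W)$ such that
$$\tfrac12\|\mathtt Gu-y_{\rm d}\|^2+\tfrac\sigma2\|u\|_2^2\to\min_u,\qquad u\in U_{\rm ad},\qquad \mathtt Tu=c(w)$$
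has a unique solution $u(w)$ for each $w\in[0,1]$, while $\|\mathtt Gu(w)\|^2+w^2$ has no minimizer on $[0,1]$.

*Proof.* Let $\{\phi_i\}$ be an orthonormal basis of $L^2(\Omega)$. Consider the unit sphere of a $(k+1)$-dimensional part of the given subspace. On it, $p\mapsto(\langle\operatorname{sign}p,\phi_i\rangle)_{i=1}^k$ is odd, and it is continuous by dominated convergence. The Borsuk–Ulam theorem provides a zero $p_k$. Hence, $u_k:=\operatorname{sign}p_k\rightharpoonup0$. If $u\in U_{\rm ad}$ and $\mathtt Tu=\mathtt Tu_k$, then $\int|p_k||u_k-u|=\langle p_k,u_k-u\rangle=0$, so $u=u_k$.

Choose $\zeta_k\in C_c^\infty((0,2);[0,1])$ with disjoint supports and $\zeta_k(1/k)=1$. After thinning out $\{u_k\}$, we have $\|\mathtt Tu_k\|\,\|\zeta_k\|_{C^k}\le2^{-k}$. Then $c:=\sum_k\zeta_k\mathtt Tu_k$ is smooth and takes values in $\mathtt TU_{\rm ad}$. Unique solvability follows from strict convexity.

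Since $u(1/k)=u_k$, the leader's infimum is zero. Attaining it would require $u(0)=0$. For $y_{\rm d}:=\mathtt Gv$, however, $v$ is a feasible descent direction at $u=0$. ∎

**Example (Pointwise and terminal constraints).** Let $d\in\{2,3\}$, let $E\subset\Omega$ be compact, and set $\mathtt Tu:=(\mathtt Su)|_E\in C(E)$. For finite $E$, Lemma 3.3 applies. For every infinite $E$, Theorem 3.4 applies with $\mathtt G=\mathtt S$. Indeed, a nontrivial combination of Green's functions with poles in $E$ is analytic and not identically zero on the connected complement of its poles. One may take $v=\Delta\phi$ for a small nonzero $\phi\in C_c^\infty(\Omega\setminus E)$.

Theorem 3.4 also covers a prescribed terminal state for the Dirichlet heat equation, with zero initial value and control on the whole space-time cylinder. Here, $\mathtt T^\star$ maps finite combinations of eigenfunctions injectively to analytic functions. One takes $v=(\partial_t-\Delta)\phi$ for a small nonzero test function $\phi$.

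## 4 Existence in state-constrained inverse optimal control

The preceding examples use equality constraints and a nonlinear dependence on the parameter. We now turn to constant bounds and affine dependence. For a source $x\in L^2(\Omega)$, the follower solves
$$\tfrac12\|y-y_{\rm d}\|_2^2+\tfrac\sigma2\|u\|_2^2\to\min_{y,u},\qquad y=\mathtt S(x+u),\qquad |u|\le1,\quad|y|\le1\ \text{ a.e.}\tag{P$(x)$}$$
Given observations $y_{\rm o},u_{\rm o}\in L^2(\Omega)$, the leader solves
$$F(y,u):=\tfrac12\|y-y_{\rm o}\|_2^2+\tfrac12\|u-u_{\rm o}\|_2^2\to\min_{x,y,u},\qquad x\in X_{\rm ad},\qquad(y,u)\in\Psi(x).\tag{IOC}$$

**Assumption 4.1.** We have $\sigma\ge0$ and $y_{\rm d}\in L^2(\Omega)$. The set $X_{\rm ad}\subset L^2(\Omega)$ is nonempty, closed, convex, and bounded. Problem (P$(x)$) is feasible for each $x\in X_{\rm ad}$.

By strict convexity, $\Psi(x)$ consists of a single pair $\psi(x)$. A *Slater point* for $x$ is a control $u\in U_{\rm ad}$ with $\|\mathtt S(x+u)\|_\infty<1$.

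### 4.1 Potentials with prescribed signs

Let $d\ge2$ in this and the next subsection. A *pair of shells* in a closed ball $B\subset\Omega$ with center $\omega_0$ consists of sets
$$A^-=\{\rho_1\le|\omega-\omega_0|\le\rho_2\},\qquad A^+=\{\rho_3\le|\omega-\omega_0|\le\rho_4\}\subset B,$$
where $0<\rho_1<\rho_2<\rho_3<\rho_4$. Its *density* is $\mu^0:=\chi_{A^-}/|A^-|-\chi_{A^+}/|A^+|$.

Let $M(\rho)$ be the integral of $\mu^0$ over $\{|\omega-\omega_0|<\rho\}$. It is positive for $\rho_1<\rho<\rho_4$ and zero otherwise. With $s_d$ denoting the area of the unit sphere, we have
$$(\mathtt S\mu^0)(\omega)=\int_{|\omega-\omega_0|}^\infty\frac{M(\rho)}{s_d\,\rho^{d-1}}\,d\rho .$$
Thus, $\mathtt S\mu^0$ is positive on the open ball of radius $\rho_4$ and vanishes elsewhere.

Fix disjoint closed balls $B,B'\subset\Omega$ and a pair of shells $(D^-,D^+)$ in $B'$ with density $v^0$. We set $y^0:=\mathtt Sv^0$ and
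$$b:=-1\ \text{ on }D^-,\qquad b:=1\ \text{ on }\Omega\setminus D^-.$$
Note that $b+sv^0\in U_{\rm ad}$ for small $s>0$, and that this variation does not affect the state outside $B'$. Nevertheless, the next lemma will allow state constraints inside $B$ to force the control arbitrarily close to $b$.

**Lemma 4.2.** Let $(A^-,A^+)$ be a pair of shells in $B$, and let $\delta>0$. There is $\mu\in L^\infty(\Omega)$ with $\mu\ge0$ on $A^-$, $\mu\le0$ on $A^+$, and $\mu=0$ elsewhere, such that $|\{b\,\mathtt S\mu<1\}|<\delta$.

*Proof.* Let $\mu^0$ be the density of the pair and $B_*:=\{\mathtt S\mu^0>0\}\subset B$. The open set $\Omega\setminus(\overline{B_*}\cup\partial D^-)$ contains a finite union $Q$ of disjoint closed balls which exhausts it up to measure less than $\delta/3$. On each of these balls, $b$ is constant. Since $d\ge2$, the set $\Omega\setminus Q$ is connected.

We claim that $b|_Q$ lies in the $L^2(Q)$-closure of $\{(\mathtt Sg)|_Q\mid g\in L^\infty(A^-)\}$, where functions are extended by zero. Let $h\in L^2(Q)$ be orthogonal to this subspace. By self-adjointness, $\mathtt Sh=0$ on $A^-$. Being harmonic on $\Omega\setminus Q$, the function $\mathtt Sh$ vanishes on all of that set. Choose $\beta\in C_c^\infty(\Omega)$ which equals $b$ on $Q$ and is locally constant near $Q$. Then
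$$\int_Qhb\,d\omega=\langle h,\beta\rangle=-\langle\mathtt Sh,\Delta\beta\rangle=0,$$
which proves the claim.

Consequently, some $g\in L^\infty(A^-)$ satisfies $|Q\cap\{b\,\mathtt Sg\le0\}|<\delta/3$. For small $\varepsilon>0$, the function $\mu:=\mu^0+\varepsilon g$ has the required signs, and $|B_*\cap\{\mathtt S\mu\le0\}|<\delta/3$. We have $b=1$ on $B_*$ and $\mathtt S\mu=\varepsilon\mathtt Sg$ on $Q$. Hence, $|\{b\,\mathtt S\mu\le0\}|<\delta$. It remains to multiply $\mu$ by a large constant. ∎

### 4.2 A problem with two parameters and no solution

Both levels are invariant under a simultaneous change of sign of all functions involved. We may therefore assume $\langle y_{\rm d},y^0\rangle\ge0$.

We will place infinitely many pairs of shells in $B$. The state bounds on the $k$-th pair will become nearly active when the parameter reaches a point $a_k$ of the unit circle. The parameter set is the half disc
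$$W:=\{w\in\mathbb R^2\mid |w|\le1,\ w_2\ge0\}.$$
We write $\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$ and make the following choices in order.

*Shells.* Choose $\hat y\in C_c^\infty(\Omega;[-1,1])$ with $\hat y=-1/2$ on $B'$, such that $\hat y=-1$ on the inner and $\hat y=1$ on the outer member of some pair of shells in $B$. Inside these two members, choose pairs of shells $(A_k^-,A_k^+)$, $k\in\mathbb N$, and functions $\zeta_k\in C_c^\infty(\operatorname{int}B;[0,1])$ with pairwise disjoint supports and $\zeta_k=1$ on $A_k^-\cup A_k^+$. Thus, $\hat y=\pm1$ on $A_k^\pm$. Set $\zeta_\infty:=1-\sum_{k\in\mathbb N}\zeta_k\ge0$.

*Parameters.* Let $a_\infty:=(1,0)$. Choose unit vectors $a_k$ in the open first quadrant such that $r_k:=|a_k-a_\infty|$ satisfies $r_{k+1}\le r_k/2$ and $r_k\|\zeta_k\|_{C^k}\le2^{-k}$. With $r_\infty:=0$, we have $|a_j-a_k|\ge\max\{r_j,r_k\}/2$ for distinct $j,k\in\overline{\mathbb N}$.

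*Controls.* Apply Lemma 4.2 to $(A_k^-,A_k^+)$ to obtain $\mu_k$. With the convention $\operatorname{sign}0:=1$, set
$$p_k:=\mathtt S\mu_k,\qquad N_k:=\{bp_k<1\},\qquad u_k:=\operatorname{sign}p_k,\qquad e_k:=\mathtt S(u_k-b).$$
We have $u_k=b$ outside $N_k$. By the mapping properties of $\mathtt S$, a sufficiently small $\delta$ in the lemma ensures
$$|N_k|\le1/k,\qquad\|e_k\|_\infty\le2^{-9}r_k^2,\qquad\|e_k\|_{C^1(B)}\|\zeta_k\|_{C^2}\le1.\tag{4.1}$$
With $u_\infty:=b$ and $e_\infty:=0$, it follows that
$$\|e_k-e_j\|_\infty\le|a_k-a_j|^2/64\qquad\text{for all }j,k\in\overline{\mathbb N}.\tag{4.2}$$

*Margins.* Choose $\theta_k\in[1/2,1)$ with $1-\theta_k\le r_k$ and $(1-\theta_k)\|\mu_k\|_1\le1/k$, and set $\theta_\infty:=1$. For $w\in W$, the affine functions $\lambda_j(w):=(1-\theta_j\,a_j\cdot w)/2$ satisfy
$$\tfrac12(1-\theta_j)+\tfrac18|w-a_j|^2\le\lambda_j(w)\le1,\tag{4.3}$$
because $1-a_j\cdot w\ge|w-a_j|^2/2$. Define functions on $\Omega$ by
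$$\nu:=a_\infty+\sum_{j\in\mathbb N}\zeta_j\,(\theta_ja_j-a_\infty),\qquad\kappa(w):=\sum_{j\in\overline{\mathbb N}}\zeta_j\lambda_j(w)=\tfrac12(1-\nu\cdot w).$$
Since $|\theta_ja_j-a_\infty|\le2r_j$, the function $\nu$ is smooth. Moreover, $0\le\kappa(w)\le1$ for $w\in W$.

*Sources.* The functions
$$-\Delta(\zeta_je_j)=\zeta_j(u_j-b)-2\nabla\zeta_j\cdot\nabla e_j-e_j\Delta\zeta_j,\qquad j\in\mathbb N,$$
have disjoint supports and are uniformly bounded by (4.1). Their sum $g$ converges in $L^2(\Omega)$, belongs to $L^\infty(\Omega)$, and satisfies $\mathtt Sg=\sum_j\zeta_je_j$. We put
$$f^0:=-\tfrac12\Delta\hat y-b-g,\qquad f^i:=-\tfrac12\Delta(\nu_i\hat y)\quad(i=1,2),\qquad x(w):=f^0+w_1f^1+w_2f^2 .$$
The state associated with $w$ and $u$ is then
$$y(w,u):=\mathtt S(x(w)+u)=(1-\kappa(w))\,\hat y+\sum_{j\in\overline{\mathbb N}}\zeta_j\,\mathtt S(u-u_j).\tag{4.4}$$
We abbreviate $\bar y:=y(a_\infty,b)$.

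**Lemma 4.3.** The following statements hold.

1. Problem (P$(x(w))$) is feasible for each $w\in W$, and it has a Slater point if $w\ne a_\infty$.
2. We have $\psi(x(a_k))\to(\bar y,b)$ in $H_0^1(\Omega)\times L^2(\Omega)$ as $k\to\infty$.
3. The control $b$ is not optimal for (P$(x(a_\infty))$).

*Proof.* 1. Given $w$, choose $k\in\overline{\mathbb N}$ such that $a_k$ is nearest to $w$. Then $|w-a_j|\ge|a_k-a_j|/2$ for all $j$. By (4.2) and (4.3), we get $\|e_k-e_j\|_\infty\le\lambda_j(w)/2$. Now (4.4) gives
$$|y(w,u_k)|\le1-\kappa(w)+\tfrac12\kappa(w)\le1-\tfrac12\inf_j\lambda_j(w).$$
So $u_k$ is feasible. For $w\ne a_\infty$, all $\lambda_j(w)$ with $j\in\overline{\mathbb N}$ are positive, and $\lambda_j(w)\to\lambda_\infty(w)$. Hence, the infimum is positive.

2\. Let $k\in\mathbb N$, and let $u$ be any feasible control for $x(a_k)$. Write $\lambda:=\lambda_k(a_k)=(1-\theta_k)/2$. On $A_k^\pm$, formula (4.4) reads
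$$y(a_k,u)=\pm(1-\lambda)+\mathtt S(u-u_k).$$
The state bounds yield $\pm\mathtt S(u-u_k)\le\lambda$ there. Using the signs of $\mu_k$, we obtain
$$\int_\Omega|p_k||u_k-u|\,d\omega=\langle p_k,u_k-u\rangle=\langle\mu_k,\mathtt S(u_k-u)\rangle\le\lambda\|\mu_k\|_1\le1/k .$$
Outside $N_k$, we have $|p_k|\ge1$ and $u_k=b$. Thus, $\|u-b\|_1\le3/k$ and $\|u-b\|_2^2\le6/k$. This applies in particular to the optimal control. Convergence of the states follows from $x(a_k)\to x(a_\infty)$.

3\. By the proof of the first statement, $(\bar y,b)$ is feasible for $x(a_\infty)$. On $B'$, we have $\zeta_\infty=1$ and $\kappa(a_\infty)=0$, so $\bar y=-1/2$. Since $y^0$ is bounded and vanishes outside $B'$, the pair $(\bar y+sy^0,b+sv^0)$ is feasible for small $s>0$. The derivative of the follower's objective in this direction is
$$\langle\bar y-y_{\rm d},y^0\rangle+\sigma\langle b,v^0\rangle=-\tfrac12\|y^0\|_1-\langle y_{\rm d},y^0\rangle-2\sigma<0.\qquad∎$$

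We are now in a position to state the counterexample.

**Theorem 4.4.** Let $d\ge2$, $\sigma\ge0$, and $y_{\rm d}\in L^2(\Omega)$. There are $f^0\in L^\infty(\Omega)$ and $f^1,f^2\in C_c^\infty(\Omega)$ such that
$$X_{\rm ad}:=\{f^0+w_1f^1+w_2f^2\mid w\in W\}$$
satisfies Assumption 4.1 and has the following properties.

1. All elements of $X_{\rm ad}$ but at most one have a Slater point.
2. For some observation $(y_{\rm o},u_{\rm o})$, the infimum of (IOC) is zero and is not attained.
3. For all observations in a nonempty open subset of $L^\infty(\Omega)^2$, problem (IOC) has no solution.

*Proof.* Lemma 4.3(1) gives Assumption 4.1 and the first property.

Take $(y_{\rm o},u_{\rm o}):=(\bar y,b)$. The infimum is zero by Lemma 4.3(2). If $\psi(x)=(\bar y,b)$, the state equation forces $x=x(a_\infty)$, contradicting Lemma 4.3(3).

For the last property, observe that
$$y(w,u)-\bar y=\tfrac12\hat y\,\nu\cdot(w-a_\infty)+\mathtt S(u-b).$$
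The functions $\hat y\nu_1$ and $\hat y\nu_2$ are linearly independent, since $\hat y\nu=\theta_ka_k$ on $A_k^+$. Hence, their span contains a function $\eta$ with $\frac12\int\eta\,\hat y\,\nu\,d\omega=(1,-1)$. Consider
$$y_{\rm o}:=\bar y+\eta+\eta',\qquad u_{\rm o}:=2b-\mathtt S\eta+b',$$
where $\eta',b'\in L^\infty(\Omega)$. For $w\in W$, we have $1-w_1+w_2\ge|w-a_\infty|$. For $u\in U_{\rm ad}$, we have $-b(u-b)=|u-b|$. With $y:=y(w,u)$, convexity of $F$ therefore gives
$$\begin{aligned}F(y,u)-F(\bar y,b)&\ge\langle\bar y-y_{\rm o},y-\bar y\rangle+\langle b-u_{\rm o},u-b\rangle\\&\ge|w-a_\infty|+\|u-b\|_1-\tfrac12\langle\eta',\hat y\,\nu\cdot(w-a_\infty)\rangle-\langle\mathtt S\eta'+b',u-b\rangle\\&\ge\tfrac12\bigl(|w-a_\infty|+\|u-b\|_1\bigr),\end{aligned}$$
provided $\|\eta'\|_\infty$ and $\|b'\|_\infty$ lie below a positive threshold independent of $w$ and $u$. By Lemma 4.3(3), the right-hand side is positive at every feasible point of (IOC). By Lemma 4.3(2), the infimum nevertheless equals $F(\bar y,b)$. ∎

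### 4.3 Sharpness of the counterexample

In one dimension, removing a ball disconnects the domain, and the proof of Lemma 4.2 breaks down. In fact, optimality then passes to weak limits.

**Lemma 4.5.** Let $d=1$, and let Assumption 4.1 hold. Suppose that $x_k\rightharpoonup x$ in $X_{\rm ad}$, that $(y_k,u_k)=\psi(x_k)$, and that $u_k\rightharpoonup\bar u$. Then $\bar u$ is optimal for (P$(x)$).

*Proof.* We have $y_k\to\bar y:=\mathtt S(x+\bar u)$ in $C^1(\overline\Omega)$, so $(\bar y,\bar u)$ is feasible. Let $\Phi(u)$ be the objective of (P$(x)$) as a function of the control. Assume that some feasible pair is better than $(\bar y,\bar u)$, and let $(z,v)$ be the midpoint of the two pairs. Then $\Phi(v)<\Phi(\bar u)$, and $|v|<1$ wherever $v\ne\bar u$. The function $e:=z-\bar y$ satisfies $-e''=v-\bar u$.

*Step 1: Localization.* The contact set $\Sigma:=\{|z|=1\}$ is compact in $\Omega$. At each of its points, both original states equal $z$ and have an extremum. Hence, $e=e'=0$ on $\Sigma$, and so $v=\bar u$ a.e. on $\Sigma$. By continuity of $\Phi$, there is a finite union $V$ of components of $\Omega\setminus\Sigma$, on each of which $e\not\equiv0$, such that
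$$\Phi(\bar u+\chi_V(v-\bar u))<\Phi(\bar u).\tag{4.5}$$

*Step 2: A competitor on one component.* Let $I=(\alpha,\beta)$ be one of these components. We have $z(\alpha),z(\beta)\in\{-1,0,1\}$, where $0$ occurs at the boundary of $\Omega$. Since $e$ vanishes at both ends but not identically, $v\neq\bar u$ on a subset of $I$ of positive measure. Thus, there are $\eta>0$ and a compact set $A\subset I$ with $|A|>0$ and $|v|\le1-\eta$ on $A$.

Choose $\alpha<\alpha'<\beta'<\beta$ with $A\subset(\alpha',\beta')$ such that $z$ varies by less than $1/2$ on each of $[\alpha,\alpha']$ and $[\beta',\beta]$. For $0<\delta<\min\{\alpha'-\alpha,\beta-\beta'\}$, define on $I$
$$v_k:=\begin{cases}z(\alpha)&\text{on }(\alpha,\alpha+\delta),\\ z(\beta)&\text{on }(\beta-\delta,\beta),\\ v+\chi_A\pi_k&\text{elsewhere.}\end{cases}$$
Here, $\pi_k$ is the unique affine function for which
$$\int_I\bigl(v_k-u_k-(v-\bar u)\bigr)\,t^i\,dt=0,\qquad i=0,1.\tag{4.6}$$
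It exists because $1$ and $t$ are linearly independent on $A$.

Let $z_k$ solve $-z_k''=x_k+v_k$ on $I$ with the same value and derivative as $y_k+e$ at $\alpha$. By (4.6), their values and derivatives also agree at $\beta$.

Since $u_k\rightharpoonup\bar u$, the functions $\pi_k$, $v_k$, and $z_k$ converge uniformly on $I$ to limits $\pi^\delta$, $v^\delta$, and $z^\delta$. The limit of (4.6) gives $\|\pi^\delta\|_{L^\infty(I)}=O(\delta)$ and hence $\|v^\delta-v\|_{L^1(I)}=O(\delta)$. Moreover, $(z^\delta-z)''=v-v^\delta$, and $z^\delta-z$ vanishes with its derivative at both ends. Thus, $\|z^\delta-z\|_{L^\infty(I)}=O(\delta)$.

*Step 3: The bounds.* Fix $\delta$ so small that $|\pi^\delta|<\eta$ and $|z^\delta-z|<1/2$ on $\overline I$, and $|z^\delta|<1$ on $[\alpha',\beta']$. For large $k$, we obtain $|v_k|\le1$ on $I$ and $|z_k|\le1$ on $[\alpha',\beta']$.

Now consider $[\alpha,\alpha']$. If $z(\alpha)=0$, then $|z^\delta|<1$ there, which suffices. If $z(\alpha)=-1$, then $z^\delta<0$ there, so only the lower bound needs attention.

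- On $[\alpha,\alpha+\delta]$, we have $(z_k-y_k)''=u_k+1\ge0$. Since $\alpha\in\Sigma$, the difference $z_k-y_k$ vanishes with its derivative at $\alpha$. Hence, $z_k\ge y_k\ge-1$.
- On $[\alpha,\alpha']$, we have $(z^\delta-z)''\ge0$. Hence, $z^\delta\ge z>-1$ on the compact interval $[\alpha+\delta,\alpha']$, and $z_k>-1$ there for large $k$.

The case $z(\alpha)=1$ and the interval $[\beta',\beta]$ follow by symmetry.

*Step 4: Comparison.* Replace $(y_k,u_k)$ by $(z_k,v_k)$ on every component of $V$, using a common $\delta$. We have $e=e'=0$ on $\Sigma$ and $e=0$ on $\partial\Omega$. Therefore, the new state belongs to $H^2(\Omega)\cap H^1_0(\Omega)$, and the new pair is feasible for (P$(x_k)$) when $k$ is large.

Its objective is at least that of $(y_k,u_k)$. In this inequality, the control costs outside $V$ cancel. We pass to the limit, using weak lower semicontinuity of $\int_Vu_k^2$, and find
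$$\Phi(\bar u)\le\Phi(\bar u+\chi_V(v^\delta-\bar u)).$$
Letting $\delta\to0$ contradicts (4.5). ∎

Together with the counterexample, this gives the announced dichotomy.

**Theorem 4.6.** Fix $\Omega$, $\sigma\ge0$, and $y_{\rm d}\in L^2(\Omega)$. Problem (IOC) has a solution for all $X_{\rm ad}$ satisfying Assumption 4.1 and all observations if and only if $d=1$.

*Proof.* For $d=1$, Lemma 4.5 shows that the nonempty feasible set of (IOC) is weakly sequentially compact. The convex continuous objective attains its minimum there. For $d\ge2$, apply Theorem 4.4. ∎

Finally, we show that three further features of the counterexample are needed.

**Proposition 4.7.** Let Assumption 4.1 hold, and let $X_{\rm ad}$ lie in a finite-dimensional subspace of $L^\infty(\Omega)$. Then (IOC) has a solution in each of the following cases.

1. The set $X_{\rm ad}$ is a polytope, for instance a line segment.
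2. Every $x\in X_{\rm ad}$ has a Slater point.
3. The constraint $|y|\le1$ is replaced by $y\le1$.

*Proof.* By Theorem 2.1(2), it suffices to check inner semicontinuity. Let $x_k\to x$ in $X_{\rm ad}$, and let $u$ be feasible for $x$.

In the first case, we argue as in [4]. Near $x$, the polytope coincides with a cone with vertex $x$. Thus, $x_k=(1-t_k)x+t_kx_k'$ with $x_k'\in X_{\rm ad}$ and $[0,1]\ni t_k\to0$. If $u_k'$ is feasible for $x_k'$, then $(1-t_k)u+t_ku_k'$ is feasible for $x_k$ and tends to $u$.

In the second case, let $\hat u$ be a Slater point for $x$. Since $\mathtt Sx_k\to\mathtt Sx$ uniformly, each control $(1-t)u+t\hat u$ with $t\in(0,1)$ is feasible for $x_k$ when $k$ is large.

In the third case, the constant control $-1$ is feasible for every element of $X_{\rm ad}$ by the comparison principle. This settles the case $u=-1$. Otherwise, the strong maximum principle gives $\mathtt S(x-1)<\mathtt S(x+u)\le1$ in $\Omega$. As $\mathtt S(x-1)$ is continuous and vanishes on the boundary, its maximum is less than $1$. The argument of the second case now applies with $\hat u=-1$. ∎

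**Remark 4.8.** By Proposition 4.7(2), Slater's condition fails at exactly one source in Theorem 4.4. So the constraint qualification behind Theorem 2.1(2) cannot be waived even at a single parameter. By Lemma 3.3, the counterexample becomes solvable if the state bounds are imposed only on finitely many local averages of $y$.

Our function $f^0$ is bounded but discontinuous, since it compensates for the jumps of the controls $u_k$ near the shells. We do not know whether a counterexample exists in which $f^0$ is smooth as well.

## References

1. C. A. Akemann, G. C. Shell, N. Weaver: Locally nonconical convexity. J. Convex Anal. 8 (2001). arXiv:math/0005194.
2. B. Bank, J. Guddat, D. Klatte, B. Kummer, K. Tammer: Non-Linear Parametric Optimization. Birkhäuser (1983).
3. C. Christof, D. Hafemeyer: On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.
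4. D. Gale, V. Klee, R. T. Rockafellar: Convex functions on convex polytopes. Proc. Amer. Math. Soc. 19, 867–873 (1968).
5. D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order. Springer (2001).
6. F. Harder, G. Wachsmuth: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693.
7. R. Herzog, F. Schmidt: Weak lower semi-continuity of the optimal value function and applications to worst-case robust optimal control problems. Optimization 61 (2012).
8. C. R. Hobby, J. R. Rice: A moment problem in $L_1$ approximation. Proc. Amer. Math. Soc. 16, 665–670 (1965).
9. P. D. Lax: A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. Comm. Pure Appl. Math. 9, 747–766 (1956).
10. F. Mefo Kue, P. Mehlitz, T. Raasch: A penalty-type method for relaxed inverse optimal control problems. arXiv:2608.12769.
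11. P. Mehlitz, G. Wachsmuth: Bilevel optimal control: existence results and stationarity conditions. arXiv:1906.08026.
12. R. T. Rockafellar: Convex Analysis. Princeton University Press (1970).
13. D. Salas: Introduction to bilevel optimization: a perspective from variational analysis. arXiv:2511.05793.
14. D. Samet: Vector measures are open maps. Math. Oper. Res. 9, 471–474 (1984).
15. J. Yu, L. S. Wang: Inverse optimal control with convex features and box constraints. arXiv:2610.00033.
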